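\documentclass[preprint,amsmath,amssymb,aps,physrev]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\begin{document}

\title{Spontaneous fluctuations and the time to complete Hebbian learning under weak input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fluctuation-learning relationship of Kurikawa and Kaneko gives the initial speed of learning in a recurrent network from its spontaneous activity. Whether that activity also fixes the time to complete learning was left open. Here we determine this time for their nonlinear, noisy rate model with the simple Hebb rule. We treat large Gaussian networks with nonnegatively correlated reciprocal couplings and random binary patterns with nonnegative input-target correlation. The gain lies in the contracting range, which for symmetric couplings is the whole stable range. When the input is weak and, if noise is present, learning is slow, the learning curve converges to a step from overlap zero to overlap one. The step occurs at an explicit time, fixed by the susceptibility and the integrated autocorrelation of the spontaneous state. Without noise this time scales as the inverse of the input strength, whereas the initial speed suggests the inverse square. For symmetric couplings and weak noise it is governed by the second moment of the covariance spectrum. An upper bound of the same order holds at every gain for networks started at rest. For the perceptron-like rule, in the noiseless adiabatic description, the same law holds for any dissipative connectivity and any input not opposite to the target, provided the fixed point does not degenerate before completion.
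\end{abstract}

\maketitle

\section{Introduction}
Subjects whose movements are more variable before training often learn faster\cite{Wu}. In brain-computer interface experiments, a new activity pattern is learned more readily when it lies along directions in which the population already varies\cite{Sadtler}. These observations raise a quantitative question: can the time needed to master a task be computed from the activity that precedes learning?

Kurikawa and Kaneko\cite{KK} approached this question through linear response theory\cite{Kubo}. For a network that learns a target $\xi$ under a weak input $\gamma\eta$, they derived an initial speed
\begin{equation}
s_{\rm th}\propto\gamma^2\,\Var_\eta^2\,\Var_\xi, \label{eq:KK}
\end{equation}
where $\Var_\eta$ and $\Var_\xi$ are the spontaneous variances along the input and the target. In their simulations, at one input strength, the inverse of the time $T_L$ to complete learning was also proportional to $s_{\rm th}$. They left the theory of this regime open.

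Linear response alone cannot supply that theory. Before the target is reached, the learned feedback must grow strong enough to destabilize the resting state. The network then leaves the linear regime, and it is not evident that it proceeds to the target instead of oscillating or falling back. Related analyses of learning curves treat linear or low-rank networks\cite{Schuessler,Bordelon,Vastola,Ger}, or solve mean-field equations approximately\cite{Vaidya}.

In the present study we prove a law for the whole process,
\[
T_L\simeq\frac{\tau_J}{\|a\|\,\|b\|+\ip ab}.
\]
Here $\tau_J$ is the synaptic time constant, and $b$ is the linear response of the untrained network to the target. The vector $a$ is its response to the input together with a drive that the fluctuations themselves generate. We first prove the law for the simple Hebb rule, with the neurons and synapses evolving together, under three conditions on the untrained network (Theorem~\ref{thm:main}). The limit taken is large size, followed by weak input and, in the presence of noise, slow learning. The noise need not be weak. We then prove that the conditions hold for random patterns in contracting Gaussian networks, when both the reciprocal couplings and the input and target are nonnegatively correlated (Theorem~\ref{thm:random}). This includes the symmetric random network of Ref.~\cite{KK} throughout its stable range $\beta<1/\sqrt2$. For that network, with independent patterns and no noise, the result is
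\begin{equation}
T_L\simeq\frac{\tau_J}{\gamma\,[(1-2\beta^2)^{-1/2}-1]}. \label{eq:explicit}
\end{equation}
It differs from $1/s_{\rm th}$ in its dependence on both the input and the gain $\beta$.

Two further results extend the range of the law. For the perceptron-like rule, it holds for arbitrary dissipative connectivity in the noiseless adiabatic description, as long as the fixed point stays nondegenerate and the input is not opposite to the target (Theorem~\ref{thm:perc}). For the Gaussian networks with the simple Hebb rule, started at rest, an upper bound of the same order holds at every gain (Theorem~\ref{thm:all}).

\section{The relationship between fluctuations and learning time}
\subsection{The general relationship with Hebb-type learning}
\subsubsection{Model setting}
We write $\ip uv=N^{-1}u^Tv$, $\|u\|^2=\ip uu$, $\|u\|_4^4=N^{-1}\sum_iu_i^4$ and $u\otimes v=N^{-1}uv^T$. For matrices, $\|\cdot\|$ is the operator norm. The model of Ref.~\cite{KK} is
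\begin{align}
dx&=[\phi(J_tx+\gamma\eta)-x]\,dt+\sqrt{2D}\,dB, \label{eq:x}\\
\dot J_t&=\eps\,f\otimes x,\qquad J_0=J. \label{eq:J}
\end{align}
Here $\phi(y)=\tanh(\beta y)$, $B$ is an $N$-dimensional Brownian motion, $\xi,\eta\in\{\pm1\}^N$, $0\le\gamma\le1$ and $\eps=1/\tau_J\in(0,1]$. The simple Hebb rule is $f=\xi$, and the perceptron-like rule is $f=\xi-x$. We use the former except in Sec.~\ref{sec:perc} and Appendix 3. The learning time $T_L$ is the first time at which the overlap $\ip\xi{x}$ reaches a fixed level $m_*\in(0,1)$. The symbol $\E$ denotes the average over the noise only.

All our conditions concern the network without plasticity,
\begin{equation}
dx=[\phi(Jx+u(t))-x]\,dt+\sqrt{2D}\,dB, \label{eq:driven}
\end{equation}
for a sequence of triples $(J,\xi,\eta)$ with $N\to\infty$.

\emph{(A) Contraction.} There is $\lambda>0$ with $\beta\|J\|\le1-\lambda$.

Under (A), two solutions with the same noise and drives $u,u'$ satisfy
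\begin{equation}
\tfrac{d}{dt}\|x-x'\|\le-\lambda\|x-x'\|+\beta\|u-u'\|. \label{eq:contract}
\end{equation}
Starting in the remote past with $u=0$ therefore defines a stationary spontaneous activity $x^0(t)$. It is odd in $B$, so $\E x^0=0$. Input and plasticity are switched on at $t=0$, with $x(0)=x^0(0)$.

Let $\Phi(t)=\operatorname{diag}\phi'(Jx^0(t))$, and let $\mathcal P(t,s)$ solve $\partial_t\mathcal P=(\Phi J-1)\mathcal P$ with $\mathcal P(s,s)=1$. Then $\|\mathcal P(t,s)\|\le e^{-\lambda(t-s)}$. We define
\begin{align}
R(r)&=\E[\mathcal P(r,0)\Phi(0)],&\chi&=\int_0^\infty R(r)\,dr,\\
C_0(r)&=\E\ip{x^0(r)}{x^0(0)},&\Gamma&=\int_0^\infty C_0(r)\,dr.
\end{align}
Thus $\Gamma$ is the integrated autocorrelation of the spontaneous activity. For $D>0$ the susceptibility $\chi$ is also a correlation function of the spontaneous state (Appendix 1):
\begin{equation}
\chi=\lim_{t\to\infty}\frac1{\sqrt{2D}}\,\E\Big[x^0(t)\Big(\int_0^t\Phi\,dB\Big)^{T}\Big]. \label{eq:GK}
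\end{equation}

\emph{(B) Delocalization.} There is $L$ with $\int_0^\infty e^{\lambda r/2}\ell(r)\,dr\le L$, where
\[
\ell(r)=\big(\E\|J\mathcal P(r,0)\Phi(0)\xi\|_4^4\big)^{1/4}+\big(\E\|J\mathcal P(r,0)\Phi(0)\eta\|_4^4\big)^{1/4}.
\]
This says that the response is not concentrated on a few neurons.

For a drive $u(t)=\gamma(t)\eta+\mu(t)\xi$ with deterministic continuous amplitudes, put
\begin{gather*}
\bar x=\E x,\qquad m=\ip\xi{\bar x},\qquad C(t,s)=\E\ip{x(t)}{x(s)},\\
V(t,s)=C(t,s)-\ip{\bar x(t)}{\bar x(s)}.
\end{gather*}
We write $o_N$ for terms that vanish as $N\to\infty$, uniformly on the time interval considered, with all other parameters fixed.

\emph{(C) Positivity.} For each $\bar\gamma\ge1$ there is a nondecreasing Lipschitz function $F:[0,\infty)\to[0,1]$, with $F(\infty)=1$ and $F(\mu)\ge c\min(\mu,1)$ for some $c>0$, that has the following property. On every finite time interval, and for all continuous amplitudes $0\le\gamma(t)\le\bar\gamma$ and $\mu(t)\ge0$,
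\begin{align}
\dot m(t)&\ge-m(t)+F(\mu(t))-o_N, \label{eq:C1}\\
C(t,s)&\ge m(t)m(s)+De^{-|t-s|}-o_N. \label{eq:C2}
\end{align}
The same holds with $(\xi,\mu)$ and $(\eta,\gamma)$ exchanged.

In particular $m\ge-o_N$ and $C\ge-o_N$. We take $\bar\gamma=1$ unless stated otherwise.

\subsubsection{General form}
Define
\begin{equation}
\frac1{T_*}=\eps\big(\|a\|\,\|b\|+\ip ab\big),\qquad a=\chi(\gamma\eta+\eps\Gamma\xi),\qquad b=\chi\xi. \tag{FLT1}\label{eq:FLT1}
\end{equation}
The term $\eps\Gamma\xi$ arises because the synapses store recent fluctuations, which are correlated with the present ones. The small parameter of the problem is
\[
\rho=\gamma+\eps D.
\]

\begin{theorem}\label{thm:main}
Fix $\beta>0$ and $D\ge0$, assume (A)--(C), and use the simple Hebb rule. For each $\delta\in(0,1/2)$ there is $\rho_0>0$, depending only on $\beta,D,\lambda,L,F,\delta$, such that the following holds whenever $0<\rho\le\rho_0$. With probability tending to one as $N\to\infty$,
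\begin{align*}
|\ip\xi{x(t)}|&\le\delta&&\text{for }0\le t\le(1-\delta)T_*,\\
\ip\xi{x(t)}&\ge1-\delta&&\text{for }(1+\delta)T_*\le t\le T_*/\delta.
\end{align*}
In particular, for every $m_*\in(0,1)$, $T_L/T_*\to1$ in probability as $N\to\infty$ and then $\rho\to0$.
\end{theorem}

No relation between $\gamma$ and $\eps D$ is required. When $D=0$, the learning rate $\eps$ need not be small.

\subsection{Derivation of the relationship}
Below, $K$ and $c$ are positive constants independent of $N$, $\eps$ and $\gamma$. They may depend on the fixed data and, unless stated otherwise, on the auxiliary constants $Q$ and $K_1$. We write $o(1)$ for a term that, for all sufficiently large $N$, is bounded by a function of $\rho$ tending to zero. We write $o(\rho)$ for $\rho\,o(1)$.

\subsubsection{Reduction to a driven network}
For nonnegative amplitudes let
\[
U(t)=\gamma(t)+\mu(t),\qquad \bar U(t)=\sup_{0\le s\le t}e^{-\lambda(t-s)/4}U(s).
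\]
The first three lemmas are proved in Appendices 1 and 2.

\begin{lemma}\label{lem:weak}
Under (A) and (B),
\begin{gather}
\|\bar x(t)\|\le\beta\int_0^te^{-\lambda(t-s)}U(s)\,ds,\qquad
\Big\|\bar x(t)-\int_0^tR(t-s)u(s)\,ds\Big\|\le K\bar U(t)^2, \label{eq:mean}\\
|V(t,s)|\le\frac D\lambda e^{-\lambda|t-s|},\qquad
\int_0^t|V(t,s)-C_0(t-s)|\,ds\le KD\,\bar U(t)^{1/2}. \label{eq:var}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:kernel}
Under (A)--(C), for $v\in\{\xi,\eta\}$,
\begin{equation}
\int_0^\infty\max\{0,-\ip{\chi v}{R(r)\xi}\}\,dr=o_N. \label{eq:kernel}
\end{equation}
Moreover $\ip ab\ge-o_N$ and, for large $N$, $c\le\|b\|\le\beta/\lambda$ and $c\le\eps\rho T_*\le K$.
\end{lemma}

The simple Hebb rule gives $J_t=J+\xi\otimes w(t)$, with $w(t)=\eps\int_0^tx\,ds$. Learning therefore acts on the neurons as a drive $\ip wx\xi$. For large $N$ its amplitude does not depend on the realization of the noise.

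\begin{lemma}\label{lem:avg}
Assume that $\|J\|$ is bounded and (C) holds, and fix $H>0$. There is a function $\mu\ge0$, independent of the noise and lying in a compact subset of $C[0,H]$ that does not depend on $N$, for which Eq.~\eqref{eq:driven} with $u=\gamma\eta+\mu\xi$ satisfies
\begin{equation}
\mu(t)=\eps\int_0^tC(t,s)\,ds+o_N. \label{eq:self}
\end{equation}
Its mean overlap $m(t)$ differs from the overlap of the learning network by a term that tends to zero in probability, uniformly on $[0,H]$. Condition (C) holds uniformly over compact sets of amplitudes, and so applies to this $\mu$.
\end{lemma}

Take $H=K/(\eps\rho)\ge T_*/\delta$. From now on $x$ is the driven network of Lemma~\ref{lem:avg}. We set $w=\eps\int_0^tx$, $\bar w=\E w$ and $q(t)=\eps\int_0^t\mu$. Equation~\eqref{eq:self} and its integral read
\begin{equation}
\mu(t)=\ip{\bar w(t)}{\bar x(t)}+\eps\int_0^tV(t,s)\,ds+o_N,\qquad 2q(t)=\E\|w(t)\|^2+o_N. \label{eq:identity}
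\end{equation}
The next lemma evaluates such integrals with a weight, which will be used to discard times of large activity.

\begin{lemma}\label{lem:weight}
Let $T\le H$ and $q(T)\le Q$. Then, for $t\le T$,
\begin{equation}
\bar U(t)\le K\rho+K\int_0^te^{-\lambda(t-s)/4}\mu(s)\,ds. \label{eq:env}
\end{equation}
Suppose that $\omega:[0,T]\to(0,1]$ satisfies
\begin{equation}
|\dot\omega|\le\rho^{1/4},\qquad\omega\bar U\le K\rho^{1/2},\qquad\eps\rho\int_0^T(1-\omega)\le K\rho^{1/4}. \label{eq:omega}
\end{equation}
Put $z=\eps\int_0^T\omega\mu-\eps^2\Gamma T$. Then
\begin{align}
\eps\int_0^T\omega\bar x&=\eps Ta+zb+o(1), \label{eq:W1}\\
\eps^2\int_0^T\!\!\int_0^t\omega(t)\omega(s)C(t,s)\,ds\,dt&=\tfrac12\|\eps Ta+zb\|^2+\eps^2\Gamma T+o(1). \label{eq:W2}
\end{align}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:identity}, $\|\bar w\|^2\le2Q+o_N$. Lemma~\ref{lem:weak} then gives $U(t)\le K\rho+K\int_0^te^{-\lambda(t-s)}\mu(s)\,ds$, which implies Eq.~\eqref{eq:env}. Integrating yields $\eps\int_0^T\bar U\le K$.

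Insert the expansion \eqref{eq:mean} into the left side of Eq.~\eqref{eq:W1}. The remainder is at most $K\eps\int\omega\bar U^2\le K\rho^{1/2}$. The linear part is
\[
\eps\int_0^T\Big[\int_0^{T-s}\omega(s+r)R(r)\,dr\Big]u(s)\,ds.
\]
Replacing $\omega(s+r)$ by $\omega(s)$ costs at most $K\rho^{1/4}\eps\int U\le K\rho^{1/4}$. Extending the inner integral to infinity costs at most $K\eps\int\omega Ue^{-\lambda(T-s)}ds\le K\rho^{1/2}$. Replacing $\eps\gamma\int\omega$ by $\eps\gamma T$ costs at most $K\rho^{1/4}$. What remains is $\eps\gamma T\chi\eta+(\eps\int\omega\mu)\,b=\eps Ta+zb$, which is bounded.

The part $\ip{\bar x(t)}{\bar x(s)}$ of $C$ contributes $\frac12\|\eps\int\omega\bar x\|^2$ to Eq.~\eqref{eq:W2}. In the remaining part, replacing $V$ by $C_0$ costs at most $K\eps^2DT\rho^{1/4}\le K\rho^{1/4}$. Removing the weights then costs at most $K\eps^2D\int(1-\omega)\le K\rho^{1/4}$. Finally, $\eps^2\int_0^T\!\int_0^tC_0(t-s)\,ds\,dt=\eps^2\Gamma T+O(\eps^2D)$.
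\end{proof}

\subsubsection{The overlap stays small before $T_*$}
Let $t_1$ be the smaller of $(1-\delta)T_*$ and the first time at which $\mu=K_1\rho$, where $K_1$ is chosen below. Note that $\mu(0)=o_N$. On $[0,t_1]$ we have $\bar U\le(K_1+1)\rho$, so Lemma~\ref{lem:weight} applies with $\omega=1$ and any $T=t\le t_1$. With $z=q-\eps^2\Gamma t$ and
\[
v=\eps ta+zb=\eps\gamma t\,\chi\eta+q\,\chi\xi,
\]
it gives $\bar w=v+o(1)$ and $2z=\|v\|^2+o(1)$.

The gain of the learned feedback loop is $\ip vb$. Put $d=1-\ip vb=1-\eps t\ip ab-z\|b\|^2$. Squaring and using the quadratic equation for $z$ gives
\begin{align}
d^2&=(1-\eps t\ip ab)^2-\eps^2t^2\|a\|^2\|b\|^2+o(1)\nonumber\\
&=\Big(1-\frac t{T_*}\Big)\Big(1+\eps t\big(\|a\|\|b\|-\ip ab\big)\Big)+o(1). \label{eq:gain}
\end{align}
The product is at least $\delta$. Since $d$ is continuous and $d(0)=1$, we obtain $d\ge\sqrt\delta/2$. It follows that $z\|b\|^2\le1+o_N$. For small $\rho$, therefore, $\|v\|$ has a bound independent of $K_1$.

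The vector $v$ is a nonnegative combination of $\chi\eta$ and $\chi\xi$. By Eq.~\eqref{eq:kernel}, the positive part of $\ip v{R(r)\xi}$ has integral $1-d+o_N$. The first equation in \eqref{eq:identity} and Lemma~\ref{lem:weak} now give
\[
\mu(t)\le K_2\rho+(1-\sqrt\delta/2)K_1\rho+o(\rho),
\]
with $K_2$ independent of $K_1$. For $K_1=4K_2/\sqrt\delta$ and small $\rho$, the right side is less than $K_1\rho$. Hence $t_1=(1-\delta)T_*$, and $|m|\le K\rho$ up to this time. This proves the first assertion of Theorem~\ref{thm:main}.

\subsubsection{The learned feedback is large after $T_*$}
Beyond $T_*$ we do not know that the activity is small, or even that it follows a fixed point. We show that nevertheless, for every fixed $Q$ and sufficiently small $\rho$,
\begin{equation}
q(T)>Q\quad\text{at}\quad T=(1+\delta/2)T_*. \label{eq:escape}
\end{equation}
Suppose instead that $q(T)\le Q$, and define
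\[
I(t)=\int_0^Te^{-\rho^{1/4}|t-s|}\mu(s)\,ds,\qquad\omega(t)=\frac1{1+\rho^{-1/2}I(t)}.
\]
The three conditions in \eqref{eq:omega} follow, respectively, from $|\dot I|\le\rho^{1/4}I$, from Eq.~\eqref{eq:env}, and from $\int_0^TI\le2Q/(\eps\rho^{1/4})$.

Because $C\ge-o_N$, inserting the weight $\omega(s)\le1$ into Eq.~\eqref{eq:self} can only lower its right side, up to $o_N$. Thus
\[
\eps\int_0^T\omega\mu\ \ge\ \eps^2\int_0^T\!\!\int_0^t\omega(t)\omega(s)C(t,s)\,ds\,dt-o_N.
\]
Equation~\eqref{eq:W2} and the inequality $\eps^2T^2\|a\|^2+z^2\|b\|^2\ge2z\eps T\|a\|\|b\|$ give
\[
2z\ \ge\ \|\eps Ta+zb\|^2-o(1)\ \ge\ 2z\,T/T_*-o(1).
\]
The first inequality gives $z\ge-o(1)$. Since $T/T_*=1+\delta/2$, the two together give $z\le o(1)$. The first inequality then forces $\eps T\|a\|=o(1)$. This contradicts $\eps T_*\|a\|\ge1/(2\|b\|)\ge\lambda/(2\beta)$, and Eq.~\eqref{eq:escape} follows.

\subsubsection{Large feedback completes the learning}
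\begin{lemma}\label{lem:finish}
For each $m_1\in(0,1)$ there are $Q$ and $K$, depending only on $m_1,D,F$, with the following property. If $q$ first reaches $Q$ at a time $t_Q\le H$, then for large $N$
\[
m(t)\ge m_1\quad\text{for}\quad t_Q+K\log(2+\eps t_Q)\le t\le H.
\]
\end{lemma}

\begin{proof}
Choose $\nu>0$ with $(1+\nu)m_1<1$. Since $F(\mu)\ge c\min(\mu,1)$ and $F(\infty)=1$, there is $M_1>0$ such that
\begin{equation}
F(M_1y)\ge(1+\nu)y\qquad(0\le y\le m_1). \label{eq:M1}
\end{equation}
Each $x_i$ differs by at most one from an Ornstein--Uhlenbeck process of variance at most $D$. Hence $|m|\le1$ and $\E\|x\|^2\le(1+\sqrt D)^2$. For $t\le t_Q$,
\begin{equation}
\mu=\E\ip wx+o_N\le(1+\sqrt D)\sqrt{2Q}+o_N. \label{eq:mubound}
\end{equation}
For $Q\ge1$ this gives $F(\mu)\ge c'\mu/\sqrt Q$, with $c'$ independent of $Q$. Put $M(t)=\eps\int_0^tm$. Integrating Eq.~\eqref{eq:C1} yields $M(t_Q)\ge c'\sqrt Q-1-o_N$. Choose $Q$ so that this exceeds $M_1+1$.

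Apply the mean value theorem between $t_Q$ and the last earlier time at which $M=M_1$. It gives $t_2\le t_Q$ with $M(t_2)\ge M_1$ and $m(t_2)\ge1/(\eps t_Q)$. For $t\ge t_2$ we have $M(t)\ge M_1-o_N$, so Eqs.~\eqref{eq:C2} and \eqref{eq:self} give $\mu\ge M_1m-o_N$. By Eqs.~\eqref{eq:C1} and \eqref{eq:M1},
\[
\dot m\ge\nu m-o_N\qquad\text{whenever }0\le m\le m_1.
\]
For large $N$, therefore, $m$ grows at exponential rate at least $\nu/2$ until it reaches $m_1$, and it cannot cross $m_1$ downward.
\end{proof}

Take $m_1=1-\delta/2$. By Eq.~\eqref{eq:escape}, $t_Q\le(1+\delta/2)T_*$. The additional time in Lemma~\ref{lem:finish} is $O(\log(1/\rho))$, whereas $T_*\ge c/\rho$. Together with Lemma~\ref{lem:avg}, this completes the proof of Theorem~\ref{thm:main}.

\subsection{The relationship with perceptron-like learning}\label{sec:perc}
For $f=\xi-x$ we use the description adopted in the derivation of Ref.~\cite{KK}, in which noise is neglected and the state follows a fixed point. In this description the connectivity and the patterns need not be random, and $N$ is fixed. With $\psi=\phi^{-1}$, the equations are
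\begin{equation}
\psi(x)=J_tx+\gamma\eta,\qquad\dot J_t=\eps(\xi-x)\otimes x. \label{eq:adiabatic}
\end{equation}
Call $J$ \emph{dissipative} if $\beta\ip v{Jv}<\|v\|^2$ for all $v\ne0$. The initial fixed point is then unique. It continues smoothly until it \emph{degenerates}, that is, until $\operatorname{diag}\psi'(x)-J_t$ becomes singular.

\begin{theorem}\label{thm:perc}
Let $J$ be dissipative, $\xi\in\{\pm1\}^N$, $\|\eta\|=1$ and $\eta\ne-\xi$. Let $T$ be the first time at which the solution of Eq.~\eqref{eq:adiabatic} reaches overlap $m_*$ or degenerates. Then, with $\chi=\beta(1-\beta J)^{-1}$,
\[
\lim_{\gamma\to0}\frac1{\eps\gamma T}=\|\chi\eta\|\,\|\chi\xi\|+\ip{\chi\eta}{\chi\xi}.
\]
If the fixed point does not degenerate before completion, then $T=T_L$.
\end{theorem}

The proof is in Appendix 3. For symmetric $J$, the linearized spontaneous dynamics have covariance $\Cov=D(1-\beta J)^{-1}$. The law becomes
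\begin{equation}
\frac1T\simeq\frac{\gamma\beta^2}{\tau_JD^2}\Big(\|\Cov\,\eta\|\,\|\Cov\,\xi\|+\ip{\Cov\,\eta}{\Cov\,\xi}\Big). \tag{FLT2}\label{eq:FLT2}
\end{equation}
If the input and the target are orthogonal eigenvectors, this is proportional to $\gamma\,\Var_\eta\Var_\xi$. Both $\gamma$ and $\Var_\eta$ enter with half the exponent that they have in Eq.~\eqref{eq:KK}.

\section{Verification of the relationship with random connectivity matrices}
\subsection{The contracting regime}
\subsubsection{Model setting}
Let $G$ have independent $\mathcal N(0,1/N)$ entries, and set
\[
J=g(\alpha G+\alpha'G^T),\qquad g>0,\quad\alpha,\alpha'\ge0,\quad\alpha^2+\alpha'^2=1.
\]
Reciprocal couplings have correlation $\kappa=2\alpha\alpha'\in[0,1]$. The random network of Ref.~\cite{KK} is the case $\kappa=1$, $g^2=1/2$, up to the convention for diagonal entries. The pairs of signs $(\xi_i,\eta_i)$ are independent of each other and of $G$. They have mean zero and a common correlation $p\in[0,1]$. Independent patterns have $p=0$, and $p=1$ means $\eta=\xi$. Put $\chi_2=N^{-1}\tr\chi^T\chi$.

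\begin{theorem}\label{thm:random}
For these networks and patterns, let $2\beta g<1$ and $D\ge0$. The conclusion of Theorem~\ref{thm:main} holds, with probability taken over the network, the patterns and the noise, for
\begin{equation}
\frac1{T_*}=\eps\chi_2\Big(p\gamma+\eps\Gamma+\sqrt{\gamma^2+2p\gamma\eps\Gamma+\eps^2\Gamma^2}\Big). \tag{FLT3}\label{eq:FLT3}
\end{equation}
\end{theorem}

We prove this by checking (A)--(C). The main point is (C). The couplings have both signs, so the network is not a monotone system, but its effective single neuron is.

\subsubsection{Positivity}\label{sec:pos}
Here $\beta$ and $g$ are arbitrary. Multiplying neuron $i$ by $\xi_i$ preserves the laws of $G$ and $B$. We may therefore take $\xi=(1,\dots,1)$, and $\eta$ becomes a vector of independent signs with mean $p$. Represent such a sign as $\sigma=\operatorname{sign}(\zeta+\theta)$, with $\zeta$ standard normal and $\theta\in[0,\infty]$.

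Start Eq.~\eqref{eq:driven} from $x=0$ at a time $-t_0\le0$, with zero drive at negative times. Apply the Euler scheme with step $h\le1$. Since $\|J\|$ is bounded with probability tending to one, the error in $(\E\|\cdot\|^2)^{1/2}$ vanishes as $h\to0$, uniformly in $N$ and on finite time intervals.

We use the following result of Yang (Ref.~\cite{Yang}, Theorem 2.10). Consider a finite computation that starts from Gaussian vectors with independent, identically distributed coordinates, and uses products with $G$ and $G^T$ and coordinatewise polynomially bounded maps. Coordinate averages of polynomially bounded functions of the computed vectors converge almost surely to expectations over scalar variables. If $X^v$ represents the vector $v$, then $Gv$ is represented by
\[
\hat Z^{Gv}+\sum_yX^y\,\mathsf E\big[\partial X^v/\partial\hat Z^{G^Ty}\big].
\]
The sum runs over earlier products $G^Ty$, and the rule for $G^Tv$ is symmetric. The two hatted families are centered Gaussian, independent of each other and of the initial variables, with covariances $\mathsf EX^vX^{v'}$. Here $\mathsf E$ averages over all the scalar variables.

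For the Euler scheme this gives the discrete form of the usual mean-field equations\cite{SCS}:
\begin{align}
X_{k+1}&=(1-h)X_k+h\,\phi(\mu_k+Y_k)+\sqrt{2Dh}\,\zeta_k,\qquad X_0=0,\\
Y_k&=Z_k+\kappa g^2\sum_{l<k}r_{kl}X_l+\gamma_k\sigma,\qquad r_{kl}=\mathsf E\frac{\partial X_k}{\partial Z_l}.
\end{align}
The $\zeta_k$ are independent standard normal variables. The process $Z$ is centered Gaussian, independent of the $\zeta_k$ and $\sigma$, with $\mathsf EZ_kZ_l=g^2\mathsf EX_kX_l$.

Since $\kappa\ge0$ and $\phi$ is increasing, induction on $k$ gives $r_{kl}\ge0$. With these coefficients held fixed, $X_k$ and $Y_k$ are nondecreasing and jointly odd functions of $(Z_l,\zeta_l,\mu_l)_l$ and $\sigma$.

\emph{The mean.} Reverse the signs of $Z$, of all $\zeta_l$ and of $\zeta$, keeping the amplitudes fixed, and mark the resulting variables by a tilde. This preserves the law, and $\tilde\sigma\ge-\sigma$. Since $\mu_l\ge-\mu_l$, monotonicity and oddness give $\tilde Y_k\ge-Y_k$. Hence
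\[
\mathsf E\phi(\mu_k+Y_k)\ge\tfrac12\mathsf E[\phi(\mu_k+Y_k)+\phi(\mu_k-Y_k)]
=\mathsf E\frac{\sinh2\beta\mu_k}{\cosh2\beta\mu_k+\cosh2\beta Y_k}.
\]
The variable $Y_k$ represents $Jx_k+\gamma_k\eta$. Because $\limsup\|J\|\le3g$ and $\mathsf EX_k^2\le(1+\sqrt{2D})^2$, we have $\mathsf EY_k^2\le K_0=[3g(1+\sqrt{2D})+\bar\gamma]^2$. By Chebyshev's inequality, the last expectation is at least $F(\mu_k)$, where
\[
F(\mu)=\sup_{y>\sqrt{K_0}}\Big(1-\frac{K_0}{y^2}\Big)\frac{\sinh2\beta\mu}{\cosh2\beta\mu+\cosh2\beta y}.
\]
This function is nondecreasing and $\beta$-Lipschitz, tends to one, and is at least $c\min(\mu,1)$. We have obtained the discrete form of Eq.~\eqref{eq:C1}. In particular $\mathsf EX_k\ge0$.

\emph{The correlation.} Pitt's theorem\cite{Pitt} states that nondecreasing square-integrable functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Suppose inductively that $\mathsf EX_jX_l\ge0$ for $j,l<k$. Then the theorem applies to the vector formed by $\zeta$ and $(Z_l,\zeta_l)_{l<k}$. Write $X_k=O_k+X_k'$, where $O_k$ solves the recursion without the $\phi$ term. Both $O_k$ and $X'_k$ are nondecreasing functions of this vector. Therefore, for $l\le k$,
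\[
\mathsf EX_kX_l\ge\mathsf EX_k\,\mathsf EX_l+\mathsf EO_kO_l\ge0.
\]
This closes the induction.

The coordinate averages that define $m$, $\dot m$ and $C$ are bounded in $L^2$, so their noise averages converge in probability. Letting $N\to\infty$ and then $h\to0$ gives Eqs.~\eqref{eq:C1} and \eqref{eq:C2} in probability, with $De^{-|t-s|}$ replaced by $D(e^{-|t-s|}-e^{-t-s-2t_0})$. Under (A), Eq.~\eqref{eq:contract} lets us take $t_0\to\infty$ uniformly in $N$. The law of the patterns is symmetric under exchange of $\xi$ and $\eta$, which gives the exchanged statement.

\subsubsection{Contraction and delocalization}
Almost surely $\|J\|\to2g$. This is classical for $\kappa=0$ and $\kappa=1$. In general it follows from the convergence of norms of polynomials in real Gaussian matrices to their free limits\cite{Schultz}, since the limiting law of $J^TJ/g^2$ is the Marchenko--Pastur law on $[0,4]$ for every $\kappa$. Thus (A) holds with any $\lambda\in(0,1-2\beta g)$.

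The matrix $J\mathcal P(r,0)\Phi(0)$ is independent of the patterns, and its rows have Euclidean length at most $e^{-\lambda r}$. Each coordinate of its product with $\xi$ therefore has fourth moment at most $3e^{-4\lambda r}$ over $\xi$. So the contribution of $\xi$ to the integral in (B) has mean at most $2\cdot3^{1/4}/\lambda$. This contribution is a convex function of $\xi$ with Euclidean Lipschitz constant $KN^{-1/4}$. By Talagrand's inequality for convex Lipschitz functions of independent signs\cite{Talagrand}, its standard deviation is $O(N^{-1/4})$. The same applies to $\eta$. Hence (B) holds with $L=6/\lambda$, with probability tending to one.

Given $J$, the quantities $\|\chi\xi\|^2$, $\|\chi\eta\|^2$ and $\ip{\chi\xi}{\chi\eta}$ have means $\chi_2$, $\chi_2$ and $p\chi_2$, and variances $O(1/N)$. Thus \eqref{eq:FLT1} reduces to \eqref{eq:FLT3}, up to a factor tending to one.

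Every subsequence has a further subsequence along which these statements hold almost surely, including (C) for a countable dense set of amplitudes. By the Lipschitz bound of Appendix 2, (C) then holds for all amplitudes. Theorem~\ref{thm:main}, applied with $\delta/2$, proves Theorem~\ref{thm:random}.

\subsubsection{Learning time and its dependence on $\beta$}
For weak noise, $\chi_2$ can be read from the activity alone. Appendix 1 shows that, at fixed $\beta$ and uniformly in $N$,
\begin{equation}
\chi_2=\frac{\beta^2\Gamma}D+O(\sqrt D),\qquad\text{and}\qquad
\chi_2=\frac{\beta^2\tr(\Cov^2)}{ND^2}+O(\sqrt D)\ \text{ if }J=J^T, \label{eq:FDT}
\end{equation}
where $\Cov=\E\,x^0(x^0)^T$.

For $\kappa=1$, $g^2=1/2$ and $D\to0$, the semicircle law gives, as $N\to\infty$,
\[
\chi_2\to\frac1{\sqrt{1-2\beta^2}}-1,\qquad
\frac{\Var_\xi}D,\ \frac{\Var_\eta}D\to\frac{1-\sqrt{1-2\beta^2}}{\beta^2}.
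\]
With $p=0$ and $D=0$, this proves Eq.~\eqref{eq:explicit}. As $\beta\to1/\sqrt2$ the two variances stay below $2D$, while $\chi_2$ diverges. The weak-input limit of $\gamma/(T_Ls_{\rm th})$ is therefore an unbounded function of $\beta$. Even at a common weak input, no single constant converts $s_{\rm th}$ into $1/T_L$.

\subsection{Networks with arbitrary gain}
The positivity argument did not use contraction. It gives a bound that also covers gains at which the untrained network is chaotic or glassy.

\begin{theorem}\label{thm:all}
Consider the same Gaussian networks and patterns with any $\beta,g>0$ and $D\ge0$. Use the simple Hebb rule and start from $x(0)=0$. For each $m_*\in(0,1)$ there is $K$ such that, for all $0<\eps\le1$ and $0\le\gamma\le1$ with $\rho>0$,
\[
T_L\le\frac{K}{\eps(\gamma+\eps D)}
\]
with probability tending to one as $N\to\infty$.
\end{theorem}

\begin{proof}
Section~\ref{sec:pos} with $t_0=0$ gives (C), with $D(e^{-|t-s|}-e^{-t-s})$ in Eq.~\eqref{eq:C2}. We pass to subsequences as above. The proofs of Lemmas~\ref{lem:avg} and \ref{lem:finish} use only this form of (C) and a bound on $\|J\|$. Take $Q$ from Lemma~\ref{lem:finish}, for some $m_1>m_*$.

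While $q\le Q$, Eq.~\eqref{eq:mubound} bounds $\mu$ by a constant. Truncate $\mu$ at this constant and apply the exchanged form of Eq.~\eqref{eq:C1}. This gives $\ip\eta{\bar x(t)}\ge c\gamma(1-e^{-t})-o_N$. For such times, Eqs.~\eqref{eq:identity} and \eqref{eq:C2} yield
\[
\sqrt{2Q}+o_N\ge\ip\eta{\bar w(t)}\ge c\eps\gamma(t-1)-o_N,\qquad Q\ge\eps^2D(t-3/2)-o_N.
\]
Thus $t_Q\le K/(\eps\rho)$. Taking $H$ to be a sufficiently large multiple of $1/(\eps\rho)$, Lemmas~\ref{lem:avg} and \ref{lem:finish} finish the proof.
\end{proof}

\section{Discussion}
For the simple Hebb rule in contracting Gaussian networks, the spontaneous state determines the time to complete learning in the weak-drive limit. Equation~\eqref{eq:gain} explains why linear quantities suffice. The connectivity changes by an amount of order one, but the mean activity stays small until the gain of the learned loop approaches one. The nonlinear stage then takes a vanishing fraction of the total time. Because the loop amplifies the activity from which it learns, the time is much shorter than extrapolation of the initial speed predicts.

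The law has two implications. First, it specifies which maps are easy. In the setting of Theorem~\ref{thm:perc} with symmetric couplings, \eqref{eq:FLT2} depends on the lengths of the covariance-filtered input and target, and on the angle between them. For eigenvector maps, both it and Eq.~\eqref{eq:KK} increase with the two variances. This may account for the agreement observed at a single input strength in Ref.~\cite{KK}. Varying that strength would distinguish the two formulae.

Second, the law separates two roles of variability. In $\chi_2$, the fluctuations report the susceptibility, and the noise amplitude cancels to leading order in Eq.~\eqref{eq:FDT}. In $\eps\Gamma$, they drive the synapses directly. Formula~\eqref{eq:FLT3} shows that the second role matters when $\Gamma/\tau_J$ is comparable to the input strength or larger.

Several earlier ideas are related to ours. The model, the two rules and the question come from Ref.~\cite{KK}. Mean-field theories of coupled neurons and synapses were developed by Clark and Abbott\cite{Clark}, among others. The closest is that of Vaidya\cite{Vaidya}, for delta-rule feedback learning in a chaotic asymmetric network without input. It contains the counterpart of Eq.~\eqref{eq:self} and of the drive $\eps\Gamma$, and it is solved numerically after an approximate separation of time scales. Schuessler \emph{et al.}\cite{Schuessler} expanded gradient descent in random linear networks to third order in time. Bordelon \emph{et al.}\cite{Bordelon} found a plateau ending in a finite-time singularity in a reduced linear model. Noisy linear networks and nonlinear low-rank networks are treated in Refs.~\cite{Vastola,Ger}. The second identity in \eqref{eq:identity} resembles the conservation laws of linear learning\cite{Saxe,DR}, and positivity of mean-field covariances has been used to study iterative algorithms\cite{CO}. To our knowledge, the completion-time law and its proof through the nonlinear stage are new.

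The results have definite limits. The sharp law for the stochastic dynamics is proved for the simple Hebb rule in the contracting range, with $N\to\infty$ taken first. At larger gain we prove only an upper bound. For the perceptron-like rule, which was the one simulated for input/output maps in Ref.~\cite{KK}, Theorem~\ref{thm:perc} concerns the adiabatic equations. It does not exclude a degenerate fixed point, or an oscillatory instability of the underlying neural dynamics. Instabilities are known to occur in trained feedback networks\cite{MO}. Finally, we have considered one map at a time.

\section*{Appendix 1: Response and fluctuations under a weak drive}
\emph{Proof of Lemma~\ref{lem:weak}.} Put $e=x-x^0$. Since $\bar x=\E e$, Eq.~\eqref{eq:contract} gives the first bound in \eqref{eq:mean}. It also gives $\|e(t)\|\le K\bar U(t)$.

Let $y(t)=\int_0^t\mathcal P(t,s)\Phi(s)u(s)\,ds$ and $v=Jy+u$, so that $\dot y=-y+\Phi v$. Stationarity, (B) and Minkowski's inequality give $(\E\|v(t)\|_4^4)^{1/4}\le(1+L)\bar U(t)$. We have
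\begin{align*}
\dot e-\dot y={}&-(e-y)+[\phi(Jx^0+Je+u)-\phi(Jx^0+v)]\\
&+[\phi(Jx^0+v)-\phi(Jx^0)-\Phi v].
\end{align*}
The first bracket has norm at most $(1-\lambda)\|e-y\|$, and the second at most $K\|v\|_4^2$. Since $\bar U(s)\le e^{\lambda(t-s)/4}\bar U(t)$ for $s\le t$,
\[
\E\|e(t)-y(t)\|\le K\int_0^te^{-\lambda(t-s)}\bar U(s)^2ds\le K\bar U(t)^2.
\]
As $\E y(t)=\int_0^tR(t-s)u(s)\,ds$, this proves Eq.~\eqref{eq:mean}.

For $D=0$, Eq.~\eqref{eq:var} is trivial. For $D>0$, let $\mathcal P^u$ be the propagator of the linearization along the driven trajectory. It obeys the same norm bound as $\mathcal P$. The Malliavin derivative of $x(t)$ at time $r\le t$ is $\sqrt{2D}\,\mathcal P^u(t,r)$. The Clark--Ocone formula\cite{Nualart}, with the starting time sent to $-\infty$, gives
\begin{equation}
x(t)-\bar x(t)=\sqrt{2D}\int_{-\infty}^t\E_r[\mathcal P^u(t,r)]\,dB(r), \label{eq:CO}
\end{equation}
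where $\E_r$ conditions on the noise up to time $r$. The It\^o isometry yields the first bound in \eqref{eq:var}. With $u=0$ it also yields Eq.~\eqref{eq:GK}.

Since $x-\bar x=x^0+e-\E e$, we also have $|V(t,s)-C_0(t-s)|\le K\sqrt D\,[\bar U(t)+\bar U(s)]$. Take the geometric mean of this bound and the exponential one. For $s\le t$ the result is at most $KDe^{-3\lambda(t-s)/8}\bar U(t)^{1/2}$, with $K$ depending on $D$. Integration over $s$ finishes the proof. \qed

\emph{Proof of Lemma~\ref{lem:kernel}.} Take continuous functions $k_1,k_2\ge0$ supported in $[0,r_0]$, a time $t>2r_0$, and a small amplitude $\theta>0$. Apply the drive $u(s)=\theta[k_1(r_0-s)v+k_2(t-s)\xi]$. By (C) and Eq.~\eqref{eq:var},
\[
\ip{\bar x(r_0)}{\bar x(t)}\ge-Ke^{-\lambda(t-r_0)}-o_N.
\]
Insert Eq.~\eqref{eq:mean} and divide by $\theta^2$. Letting $N\to\infty$, $t\to\infty$ and $\theta\to0$, in this order, gives
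\[
\liminf_{N\to\infty}\iint k_1(r')k_2(r)\ip{R(r')v}{R(r)\xi}\,dr'dr\ge0.
\]
The kernel $R$ is Lipschitz and decays exponentially, uniformly in $N$. We may therefore let $k_1\uparrow1$ and concentrate $k_2$ at a point. Thus $\liminf_N\ip{\chi v}{R(r)\xi}\ge0$ for every $r$, and dominated convergence gives Eq.~\eqref{eq:kernel}. In particular $\ip{\chi\eta}{\chi\xi}\ge-o_N$.

At zero drive, Eqs.~\eqref{eq:C2} and \eqref{eq:var} give $D-o_N\le\Gamma\le D/\lambda^2$. For the constant drive $\theta\xi$, Eqs.~\eqref{eq:C1} and \eqref{eq:mean} give
\[
c\theta(1-e^{-t})-o_N\le m(t)\le\theta\|\chi\xi\|+K\theta e^{-\lambda t}+K\theta^2.
\]
Hence $\|\chi\xi\|\ge c-o_N$, and by exchange $\|\chi\eta\|\ge c-o_N$. Together with $\|\chi\|\le\beta/\lambda$, these facts give $\ip ab\ge-o_N$ and $c\rho\le\|a\|\le K\rho$. The bounds on $T_*$ follow. \qed

\emph{Proof of Eq.~\eqref{eq:FDT}.} Let $\mathcal A=1-\beta J$, and measure matrices by $|M|_2^2=N^{-1}\tr M^TM$. Since $\E\|x^0\|^2\le D/\lambda$, we have $\E|\Phi-\beta|_2^2\le KD$. Duhamel's formula then gives
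\[
\big(\E|\mathcal P(r,0)-e^{-\mathcal Ar}|_2^2\big)^{1/2}\le K\sqrt D\,re^{-\lambda r}.
\]
Hence $|\chi-\beta\mathcal A^{-1}|_2\le K\sqrt D$. By Eq.~\eqref{eq:CO}, the covariance matrix at lag $r$ differs from $2D\int_0^\infty e^{-\mathcal A(r+s)}e^{-\mathcal A^Ts}ds$ by at most $KD^{3/2}e^{-\lambda r/2}$ in $|\cdot|_2$. Taking the trace and integrating over $r$ gives $\Gamma=D|\mathcal A^{-1}|_2^2+O(D^{3/2})$. For symmetric $J$, setting $r=0$ gives $|\Cov-D\mathcal A^{-1}|_2\le KD^{3/2}$. \qed

\section*{Appendix 2: Averaging over the noise}
We prove Lemma~\ref{lem:avg}. The initial state is either stationary, under (A), or zero. Constants $K_H$ may depend on $H$ but not on $N$. Let $O(t)$ be the corresponding solution of $dO=-O\,dt+\sqrt{2D}\,dB$. With or without plasticity, $x_i-O_i$ is bounded by one and is $2$-Lipschitz in time.

By Gronwall's inequality, two solutions of Eq.~\eqref{eq:driven} with the same noise and initial state satisfy
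\begin{equation}
\|x(t)-x'(t)\|\le K_H\int_0^t\|u-u'\|\,ds, \label{eq:Lip}
\end{equation}
even for random drives. Thus $m$, $\dot m$ and $C$ are Lipschitz functions of the amplitudes in the supremum norm, uniformly in $N$. A finite net shows that (C) is uniform on compact sets of amplitudes.

By Eq.~\eqref{eq:Lip}, Picard iteration gives a unique continuous solution $\tilde\mu$ of $\tilde\mu(t)=\eps\int_0^tC(t,s)\,ds$, where $C$ is computed with the drive $\gamma\eta+\tilde\mu\xi$. These solutions are bounded and equicontinuous uniformly in $N$, because $\E\|x(t)-x(s)\|^2\le K_H|t-s|$. So $\mu=\max(\tilde\mu,0)$ lies in a fixed compact set, and the correlation computed with $\mu$ is at least $-o_N$. Comparing the two drives by Eq.~\eqref{eq:Lip} gives
\[
0\le\mu(t)-\tilde\mu(t)\le o_N+K_H\int_0^t(\mu-\tilde\mu)\,ds.
\]
Hence $\mu-\tilde\mu=o_N$, which proves Eq.~\eqref{eq:self}.

The learning network $\hat x$ solves Eq.~\eqref{eq:driven} with the random amplitude $\hat\mu(t)=\eps\int_0^t\ip{\hat x(s)}{\hat x(t)}ds$. Therefore
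\[
|\hat\mu(t)-\mu(t)|\le2HY\sup_{s\le t}\|\hat x(s)-x(s)\|+\int_0^t|\ip{x(t)}{x(s)}-C(t,s)|\,ds+o_N,
\]
where $Y=1+\sup_{[0,H]}\|O\|$ is bounded in probability. The Gaussian Poincar\'e inequality, with the Malliavin derivative in Appendix 1, bounds the variances of $\ip{x(t)}{x(s)}$ and $\ip\xi{x(t)}$ by $K_H/N$. The integral term thus tends to zero in $L^1[0,H]$, in probability. Equation~\eqref{eq:Lip} and Gronwall's inequality give $\sup_{[0,H]}\|\hat x-x\|\to0$ in probability.

Finally, $\ip\xi{x(t)}-m(t)\to0$ in probability at each time. The convergence is uniform, since $\ip\xi{x-O}$ and $m$ are $2$-Lipschitz and $\ip\xi O$ is a scalar Ornstein--Uhlenbeck process of variance at most $D/N$. \qed

\section*{Appendix 3: The perceptron-like rule}
We prove Theorem~\ref{thm:perc}. Rescale time so that $\eps=1$. Choose $\lambda_0>0$ with $\ip v{(\beta^{-1}-J)v}\ge\lambda_0\|v\|^2$ for all $v$. Put $w=\int_0^tx$, $S=\int_0^tx\otimes x$ and $\mu=\ip wx$, and write $m=\ip\xi x$. Then $J_t=J+\xi\otimes w-S$, and
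\begin{equation}
\psi(x)-Jx+Sx=\mu\xi+\gamma\eta. \label{eq:fp}
\end{equation}
Let $a_0=\chi\eta$, $b=\chi\xi$ and $1/s_*=\|a_0\|\|b\|+\ip{a_0}b$. The number $s_*$ is finite because $\eta\ne-\xi$.

\emph{The plateau.} Substitute $x=\gamma y$ and $s=\gamma t$. The equations are smooth in $\gamma$ at $\gamma=0$, where they become
\[
S=0,\qquad y=a_0+\ip wy\,b,\qquad dw/ds=y.
\]
Hence $w=sa_0+zb$, with $dz/ds=\ip wy$ and $2z=\|w\|^2$. This system is nondegenerate while $d=1-\ip wb$ is positive. As in Eq.~\eqref{eq:gain},
\[
d^2=(1-s/s_*)\big[1+s(\|a_0\|\|b\|-\ip{a_0}b)\big],\qquad z\|b\|^2=1-s\ip{a_0}b-d.
\]
So the limiting solution exists on $[0,s_*)$, its $w$ is bounded, and $dz/ds\to+\infty$ as $s\uparrow s_*$.

Continuous dependence on $\gamma$ gives $\liminf\gamma T\ge s_*$. It also shows that for every $\Lambda$ there is $s_1<s_*$ with the following property. At $t_1=s_1/\gamma$, for sufficiently small $\gamma$,
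\[
\mu(t_1)>\Lambda\gamma,\qquad\|w(t_1)\|\le K_0,\qquad\|J_{t_1}\|_F\le K_0,
\]
where $\|\cdot\|_F$ is the Frobenius norm and $K_0$ is independent of $\Lambda$.

\emph{The state does not return to the plateau.} Let $W>K_0$ be a constant, chosen below independently of $\Lambda$, and take $\Lambda\ge2W/\lambda_0$. Let $t_2$ be the smallest of $T$, $2s_*/\gamma$, and the first time after $t_1$ at which $\|w\|=W$. Pairing Eq.~\eqref{eq:fp} with $x$ gives
\begin{equation}
\lambda_0\|x\|^2\le\mu m+\gamma\|x\|, \label{eq:coercive}
\end{equation}
and hence $\|x\|\le(|\mu|+\gamma)/\lambda_0$. The matrix $\mathcal M=\operatorname{diag}\psi'(x)-J+S$ satisfies $\|\mathcal M^{-1}\|\le1/\lambda_0$. Differentiating Eq.~\eqref{eq:fp} and $\mu=\ip wx$ gives
\[
\dot\mu\,\big(1-\ip w{\mathcal M^{-1}\xi}\big)=\|x\|^2\big(1-\ip w{\mathcal M^{-1}x}\big).
\]
The bracket on the left equals $\det(\operatorname{diag}\psi'(x)-J_t)/\det\mathcal M$. It starts at one and does not vanish before $T$, so it is positive. Wherever $\mu=\Lambda\gamma$ on $[t_1,t_2)$, we have $0<\|x\|\le(\Lambda+1)\gamma/\lambda_0$. For small $\gamma$ the right side is then positive. Thus $\mu\ge\Lambda\gamma$ throughout $[t_1,t_2)$.

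It follows that $\|x\|\ge\mu/W\ge2\gamma/\lambda_0$. Equation~\eqref{eq:coercive} then gives
\begin{equation}
m\ge\frac{\lambda_0\|x\|^2}{2\mu}\ge\frac{\lambda_0\Lambda\gamma}{2W^2}. \label{eq:mlow}
\end{equation}

\emph{The remaining time is short.} We adapt the argument of the perceptron convergence theorem\cite{Novikoff}. The inequality $(1-y)\operatorname{artanh}y\le y$, valid on $(-1,1)$, gives
\[
\frac d{dt}\|J_t\|_F^2=2\ip{\xi-x}{\psi(x)-\gamma\eta}\le\frac{2m}\beta+4\gamma.
\]
On $[t_1,t_2)$ we also have $\frac d{dt}\ip\xi{J_t\xi}=(1-m)m\ge(1-m_*)m$. With $M=\int_{t_1}^tm$, these imply
\[
(1-m_*)M-K_0\le\|J_t\|_F\le\big(K_0^2+2M/\beta+8s_*\big)^{1/2}.
\]
Hence $M$ and $\|J_t\|_F$ are bounded by a constant $K_3$ independent of $W$, $\Lambda$ and $\gamma$. The identities
\[
\ip\xi w=\ip\xi{w(t_1)}+M,\qquad w=\ip\xi w\,\xi-(J_t-J_t^T-J+J^T)\xi
\]
give a bound on $\|w\|$ with the same independence. Choose $W$ larger than this bound, so that $\|w\|$ never reaches $W$ before or at $t_2$.

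By Eq.~\eqref{eq:mlow}, $\gamma(t_2-t_1)\le2W^2K_3/(\lambda_0\Lambda)$. For large $\Lambda$ this is less than $s_*$, so $t_2=T$. Therefore
\[
\limsup_{\gamma\to0}\gamma T\le s_*+\frac{2W^2K_3}{\lambda_0\Lambda}.
\]
Letting $\Lambda\to\infty$ proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{Wu} H. G. Wu, Y. R. Miyamoto, L. N. Gonzalez Castro, B. P. \"Olveczky, and M. A. Smith, Nat. Neurosci. \textbf{17}, 312 (2014).
\bibitem{Sadtler} P. T. Sadtler \emph{et al.}, Neural constraints on learning, Nature \textbf{512}, 423 (2014).
\bibitem{KK} T. Kurikawa and K. Kaneko, Fluctuation-learning relationship in neural networks, arXiv:2409.13597 (2024).
\bibitem{Kubo} R. Kubo, J. Phys. Soc. Jpn. \textbf{12}, 570 (1957).
\bibitem{Schuessler} F. Schuessler, F. Mastrogiuseppe, A. Dubreuil, S. Ostojic, and O. Barak, The interplay between randomness and structure during learning in RNNs, arXiv:2006.11036 (2020).
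\bibitem{Bordelon} B. Bordelon, J. Cotler, C. Pehlevan, and J. A. Zavatone-Veth, Dynamics of learning to integrate in linear recurrent neural networks, arXiv:2503.18754 (2025).
\bibitem{Vastola} J. J. Vastola and K. Rajan, A theory of noisy linear recurrent neural network learning dynamics, arXiv:2610.35785 (2026).
\bibitem{Ger} Y. Ger and O. Barak, Learning reveals invisible structure in low-rank RNNs, arXiv:2605.04115 (2026).
\bibitem{Vaidya} V. Vaidya, Learning-induced dynamical transition in recurrent neural networks, arXiv:2609.19288 (2026).
\bibitem{Yang} G. Yang, Tensor Programs III: Neural matrix laws, arXiv:2009.10685 (2020).
\bibitem{SCS} H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. \textbf{61}, 259 (1988); A. Crisanti and H. Sompolinsky, Phys. Rev. A \textbf{36}, 4922 (1987).
\bibitem{Pitt} L. D. Pitt, Positively correlated normal variables are associated, Ann. Probab. \textbf{10}, 496 (1982).
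\bibitem{Schultz} H. Schultz, Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases, Probab. Theory Relat. Fields \textbf{131}, 261 (2005).
\bibitem{Talagrand} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IH\'ES \textbf{81}, 73 (1995).
\bibitem{Clark} D. G. Clark and L. F. Abbott, Theory of coupled neuronal-synaptic dynamics, Phys. Rev. X \textbf{14}, 021001 (2024).
\bibitem{Saxe} A. M. Saxe, J. L. McClelland, and S. Ganguli, Exact solutions to the nonlinear dynamics of learning in deep linear neural networks, arXiv:1312.6120 (2013).
\bibitem{DR} S. Dandapanthula and A. Ramdas, Gradient descent dynamics for deep equilibrium models, arXiv:2511.16976 (2025).
\bibitem{CO} B. \c{C}akmak and M. Opper, A dynamical mean-field theory for learning in restricted Boltzmann machines, arXiv:2005.01560 (2020).
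\bibitem{MO} F. Mastrogiuseppe and S. Ostojic, A geometrical analysis of global stability in trained feedback networks, arXiv:1809.02386 (2018).
\bibitem{Nualart} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed. (Springer, 2006), Sec.~1.3.
\bibitem{Novikoff} A. B. J. Novikoff, On convergence proofs on perceptrons, in \emph{Proceedings of the Symposium on the Mathematical Theory of Automata} (1962), p.~615.
\end{thebibliography}

\end{document}
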